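# Optimal Mistake Rates and an Exact Iterated-Logarithm Law for Universal Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Wang proved that every stochastic process admits universal online learning under a binary concept class exactly when the class has no infinite VCL tree. Their rules make $O(T^{3/4}\sqrt{\log T})$ mistakes in the realizable case and have regret $o(T)$ in the agnostic case. We replace both guarantees by optimal ones, with no assumption on the process. In the realizable case, $O(\log T)$ mistakes suffice almost surely. In the agnostic case we also determine the leading constant. For every class with at least two concepts, the optimal almost-sure value of $\limsup_T \mathrm{Regret}_T/\sqrt{T\ln\ln T}$ is $1/\sqrt2$, $1$ or $\infty$. The value is $1/\sqrt2$ when there is no infinite Littlestone tree, and $\infty$ when there is an infinite VCL tree.

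## 1 Introduction

Once a problem is known to be learnable, the next question is how fast it can be learned. We study this question for online classification under a general stochastic process $\mathbb X=(X_t)_{t\ge1}$. In each round the learner sees $X_t$, predicts a label, and is told the true one. The rule may be designed for the law of $\mathbb X$, but it does not see future instances, and the dependence between rounds is arbitrary.

Hanneke and Wang (2024) settled learnability in this model. Every process admits a consistent rule for a class $\mathcal H$ if and only if $\mathcal H$ has no infinite VCL tree. A single rule serves all processes if and only if $\mathcal H$ has no infinite Littlestone tree. Their results leave three quantitative questions:

- How many mistakes are needed in the realizable case?
- What is the optimal regret in the agnostic case?
- Is knowing the law of the instances as useful as knowing the instances themselves?

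We show that the optimal number of mistakes is bounded, logarithmic or linear. The logarithmic bound tolerates an incorrect law, at the additive cost of a log-likelihood ratio. Our main result is a law of the iterated logarithm for the optimal regret, whose exact constant is determined by the same two trees. It follows that knowing the law is strictly less useful than knowing the instances, already for thresholds.

Section 2 states the results and Section 3 gives examples. Sections 4 and 5 treat the realizable and agnostic cases. Complete proofs are in Appendix A.

### 1.1 More Related Work

Littlestone (1988) and Ben-David et al. (2009) studied restricted classes under arbitrary sequences. Hanneke (2021) and Blanchard (2022) studied unrestricted targets under minimal assumptions on the process. The infinite trees we use come from Bousquet et al. (2021).

The closest results on rates concern transductive learning, where the instance sequence is given in advance. Hanneke et al. (2023) proved a trichotomy of uniform rates there. Hanneke and Wang (2026) proved its universal version, for countable label spaces, with $\Theta(\log T)$ mistakes in the middle case and an upper bound of $\tilde O(\sqrt T)$ on the expected regret. They also extended their learnability criterion to known processes. For binary labels, we obtain the logarithmic rate under every process, and we determine the almost-sure regret including its constant.

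For classes of finite VC dimension, Voitovych et al. (2026) give finite-horizon bounds under dependent processes, given a simulator. These include a logarithmic bound with a Kullback–Leibler term for an inexact simulator. Wu et al. (2022) bound expected regret through stochastic sequential covers. Our classes may have infinite VC dimension, and our bounds hold almost surely over the infinite horizon.

Several ingredients are borrowed. Averaging over future instances appears in Hanneke and Wang (2024). Building a fractional cover by subsampling labels is inspired by Alon et al. (2021). Online chaining comes from Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Aggregating over a fine grid of horizons is a device from anytime prediction with expert advice. Our lower bound uses the posterior-median feedback code of Horstein (1963).

## 2 Preliminaries and Main Results

**Model Setting.** We use the model of Hanneke and Wang (2024), writing the labels as $\pm1$. The measurability conventions are those of Bousquet et al. (2021). The instance space $\mathcal X$ is Polish, $\mathcal H=\{h(\vartheta,\cdot):\vartheta\in\Theta\}$ with $\Theta$ Polish and $h$ Borel, and rules are universally measurable. We assume $|\mathcal H|\ge2$.

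A sequence $(x_t,c_t)_{t\ge1}$ is *realizable* if each finite prefix agrees with some concept of $\mathcal H$. A *target* for $\mathbb X$ is a non-random Borel function $f$ such that $(X_t,f(X_t))_{t\ge1}$ is almost surely realizable. Every $f\in\mathcal H$ is a target. We write $c_t=f(X_t)$.

A *rule* computes $p_t\in[-1,1]$ from $(X_{\le t},Y_{<t},\hat Y_{<t})$ and uses a fresh coin to predict a sign $\hat Y_t$ with mean $p_t$. It is *deterministic* if always $p_t=\pm1$. In the realizable case $Y_t=c_t$, and $M_T$ is the number of mistakes up to round $T$.

In the agnostic case, a *label process* is any $(Y_t)$ such that the coin of round $t$ is independent of $(\mathbb X,Y_{\le t},\hat Y_{<t})$. Labels may thus depend on past predictions and on all of $\mathbb X$, including its future. Randomization is necessary here, since such labels can contradict a deterministic rule in every round. The *regret* and the *mean regret* are
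$$R^1_T=\sum_{t\le T}\big(\mathbb I[\hat Y_t\ne Y_t]-\mathbb I[c_t\ne Y_t]\big)=\frac12\sum_{t\le T}(c_t-\hat Y_t)Y_t,\qquad R^0_T=\frac12\sum_{t\le T}(c_t-p_t)Y_t .$$
The mean regret charges each round its probability of error. Put $\varphi(T)=\sqrt{T\ln\ln T}$.

**Definition 1.** For $\kappa\in\{0,1\}$, the constant $\Lambda_\kappa(\mathcal H)$ is the infimum of all $\Lambda\in[0,\infty]$ with the following property. For every process $\mathbb X$ there is a rule such that, for every target and every label process, $\limsup_T R^\kappa_T/\varphi(T)\le\Lambda$ almost surely.

**Definition 2** (Littlestone tree). An infinite Littlestone tree is an infinite complete binary tree with a point of $\mathcal X$ at each node and one outgoing edge for each label of that point. Every finite path from the root must agree with a concept of $\mathcal H$.

**Definition 3** (VCL tree). An infinite VCL tree is defined in the same way, except that each node at depth $k-1$ carries $k$ points and has one outgoing edge for each of their $2^k$ labelings.

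We begin with the realizable case. In the theorems, constants hidden by $O(\cdot)$ may depend on the target and on the sample path.

**Theorem 4.**

1. *If $\mathcal H$ has no infinite Littlestone tree, one rule has $M_T=O(1)$ almost surely for all processes and targets.*
2. *If $\mathcal H$ has an infinite Littlestone tree but no infinite VCL tree, every process has a deterministic rule with $M_T=O(\log T)$ almost surely for all targets. Under some process, every rule has a target with $\liminf_T M_T/\log_2T\ge1/2$ almost surely.*
3. *If $\mathcal H$ has an infinite VCL tree, then under some process no rule has $M_T=o(T)$ almost surely for all targets.*

Part 1 is due to Bousquet et al. (2021), and part 3 to Hanneke and Wang (2024). A logarithmic lower bound appears in Hanneke and Wang (2026). The new statement is the upper bound in part 2, which is the case $D_T=1$ of the next theorem.

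**Theorem 5.** *Let $\mathcal H$ have no infinite VCL tree, and let $P$ be any law on $\mathcal X^{\mathbb N}$. There is a deterministic rule with the following property. Suppose that for each $T$ the law of $X_{\le T}$ has a density $D_T$ with respect to the corresponding marginal of $P$. Then for every target, almost surely,*
$$M_T\le\log_2D_T(X_{\le T})+O(\log T).$$

Our main theorem concerns the agnostic case.

**Theorem 6.** *The regret constants take the following values, and the infima are attained.*

| Class $\mathcal H$ | $\Lambda_1$ (regret) | $\Lambda_0$ (mean regret) |
|---|---|---|
| no infinite Littlestone tree | $1/\sqrt2$ | $0$ |
| infinite Littlestone tree, no infinite VCL tree | $1$ | $1/\sqrt2$ |
| infinite VCL tree | $\infty$ | $\infty$ |

*In the first row, one rule serves all processes and the optimal order of the mean regret is $\sqrt T$. In the last row, some process admits no sublinear guarantee.*

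## 3 Examples

**Example 1.** Thresholds on $\mathbb N$ have no infinite Littlestone tree, so $\Lambda_1=1/\sqrt2$. Thresholds on $\mathbb R$ have one, so $\Lambda_1=1$. Both classes have VC dimension one and infinite Littlestone dimension.

**Example 2.** For thresholds on $\mathbb R$ and a known instance *sequence*, chaining (Cesa-Bianchi and Lugosi, 1999) and the doubling trick give mean regret $O(\sqrt T)$. For a known *law*, Theorem 6 gives $\sqrt{T\ln\ln T/2}$. This iterated logarithm is caused by uncertainty about future instances, since the mean regret contains no coin noise.

**Example 3.** Let $\mathcal X$ be the disjoint union of the spaces $\mathbb R^d$, $d\ge1$. Let each concept be positive on a halfspace of one component and negative elsewhere. The VC dimension is infinite, and there is an infinite Littlestone tree. One positive label confines the concept to a VC class, so there is no infinite VCL tree. The constant is again $\Lambda_1=1$.

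**Example 4.** Let $\mathcal H$ be in the middle case. Given laws $P_1,P_2,\dots$, apply Theorem 5 to $P=\sum_i2^{-i}P_i$. Under $P_i$ we have $D_T\le2^i$, so one rule makes $O(\log T)$ mistakes under all of these laws.

The coefficient of $\log_2D_T$ cannot be lowered for deterministic rules. Let $P$ follow a uniformly random branch of a Littlestone tree. Each deterministic rule errs in every round along some branch, and that fixed sequence has $D_T\le2^T$.

## 4 Logarithmic Mistake Bounds under All Processes

We first convert the absence of an infinite VCL tree into a short code for the labels on any set of rounds.

**Lemma 7.** *Let $\mathcal H$ have no infinite VCL tree. For all $n$ and $S\subseteq[n]$ there are positive probability vectors $\pi_{n,S}(\cdot\mid x_{\le n})$ on $\{\pm1\}^S$, universally measurable in $x_{\le n}$, with the following property. Every realizable sequence $(x_t,c_t)_{t\ge1}$ has a finite $a$ such that*
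$$\pi_{n,S}(c_S\mid x_{\le n})\ge(|S|+2)^{-a}\qquad\text{for all }n\ge a\text{ and }S\subseteq[n].$$

This code looks at future instances, and the next lemma removes that dependence. A *causal kernel* $Q$ on a finite alphabet $\mathcal A$ is a sequence of Borel conditional probability vectors $q_t(\cdot\mid x_{\le t},z_{<t})$ on $\mathcal A$. It gives a word $z\in\mathcal A^n$ the probability $Q_x(z)=\prod_{t\le n}q_t(z_t\mid x_{\le t},z_{<t})$.

**Lemma 8.** *Let $P$ be a law on $\mathcal X^{\mathbb N}$. For each $x\in\mathcal X^{\mathbb N}$ let $\nu_x$ be a law on $\mathcal A^{\mathbb N}$, such that the probability $\nu_x(z)$ of each finite prefix $z$ is positive and universally measurable in $x$. There is a positive causal kernel $Q$ such that, for every causal kernel $\mu$ and every $n$,*
$$\mathbb E_P\sum_{z\in\mathcal A^n}\mu_{\mathbb X}(z)\frac{\nu_{\mathbb X}(z)}{Q_{\mathbb X}(z)}=1. \tag{1}$$
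*In particular $u=\mathrm{KL}(\mu_{\mathbb X}\|Q_{\mathbb X})-\mathrm{KL}(\mu_{\mathbb X}\|\nu_{\mathbb X})$, computed on $\mathcal A^n$, satisfies $\mathbb E_Pe^u\le1$.*

Theorem 5 follows by predicting the label that $Q$ prefers, because each mistake costs at least one bit of code length.

### 4.1 Classes with an Infinite Littlestone Tree

The lower bounds for the middle case use the following structure.

**Lemma 9.** *Let $\mathcal H$ have an infinite Littlestone tree. There are a countable $\mathcal X_0\subseteq\mathcal X$ and a nonempty compact $K\subseteq\{\pm1\}^{\mathcal X_0}$ with the properties below. Here a* cell *is a nonempty subset of $K$ obtained by prescribing finitely many coordinates.*

1. *Every element of $K$, extended by $-1$, is a target for every $\mathcal X_0$-valued process.*
2. *For every cell $C$ and every $N$, there are $x_1,\dots,x_N\in\mathcal X_0$ and $h_0,\dots,h_N\in C$ with $h_i(x_j)=+1$ if and only if $j\le i$.*

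## 5 Agnostic Case

### 5.1 Upper Bound

A *forecaster* outputs $p_t\in[-1,1]$ as a function of $(X_{\le t},Y_{<t})$. For $\kappa\in\{0,1\}$ and $n\ge16$, put
$$L_n=\ln\ln n,\qquad\lambda_n=\sqrt{\frac{2L_n}{(1+\kappa)n}}.$$

**Lemma 10.** *Let $\mathcal H$ have no infinite VCL tree, and fix $\mathbb X$ and $\kappa$. For all $n\ge16$ and $0\le n'<n$ there is a forecaster for the rounds $(n',n]$ such that the following holds for every target. Let $W_n$, a function of $\mathbb X$, be the maximum of $\sum_{t=n'+1}^T(c_t-p_t)y_t$ over all $n'<T\le n$ and all label sequences $y$. There are functions $u_n$ of $\mathbb X$ with $\mathbb Ee^{u_n}\le1$ such that, along any increasing geometric progression of integers, almost surely for all large $n$,*
$$u_n\le2L_n\qquad\text{and}\qquad W_n\le\frac{u_n}{\lambda_n}+\frac{\lambda_nn}{2}+400\sqrt n.$$

*Proof sketch.* We erase most of the target's labels at random and encode the rest using Lemmas 7 and 8. Each erasure rate gives a prior over experts that approximate the target, and we chain these priors. The coarsest level keeps about $L_n^2$ labels. Its code length is at most $u_n+o(L_n)$, and all finer levels together cost $O(\sqrt n)$.

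**Theorem 11.** *If $\mathcal H$ has no infinite VCL tree, every process has a rule such that, for both $\kappa\in\{0,1\}$, every target and every label process,*
$$\limsup_{T\to\infty}R^\kappa_T/\varphi(T)\le\sqrt{(1+\kappa)/2}\quad\text{almost surely.}$$

*Proof sketch.* We aggregate the forecasters of Lemma 10 over many restart schedules. We then bound $u_n$ and the coin noise in a single deviation inequality. Bounding them separately would lose a factor $\sqrt2$.

### 5.2 Lower Bound

**Theorem 12.** *Let $\mathcal H$ have an infinite Littlestone tree, and let $\kappa\in\{0,1\}$. There is a process such that every rule has a target and a label process with*
$$\limsup_{T\to\infty}R^\kappa_T/\varphi(T)\ge\sqrt{(1+\kappa)/2}\quad\text{almost surely.}$$

*Proof sketch.* The process runs noisy binary searches whose answers are fair signs, and the labels almost always equal these signs. A random target is drawn independently of the searches. A change of measure shows that the $j$-th search produces large regret against this target with probability at least of order $1/j$. We then show that this happens infinitely often.

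Theorems 11 and 12 give the middle row of Theorem 6. The other rows are treated in Appendix A.10.

## A Omitted Proofs

### A.1 Proof of Lemma 7

We use Lemma 5.2 of Bousquet et al. (2021). If $\mathcal H$ has no infinite VCL tree, there are universally measurable maps $g_k:\mathcal X^1\times\dots\times\mathcal X^k\to\{\pm1\}^k$ with the following property. For every sequence of tuples $w_k\in\mathcal X^k$ there is an $m$ such that no $h\in\mathcal H$ satisfies $h(w_k)=g_k(w_1,\dots,w_k)$ for all $k\le m$.

Let $J=(\tau_1,\dots,\tau_{k-1})$ be a possibly empty list of index tuples $\tau_i\in\mathbb N^i$. If $n$ is at least every index in $J$, define
$$C_{J,n}(x)=\big\{z\in\{\pm1\}^n:\ z_\tau\ne g_k(x_{\tau_1},\dots,x_{\tau_{k-1}},x_\tau)\text{ for all }\tau\in[n]^k\big\}.$$
This set shatters no $k$ coordinates. By Sauer's lemma, its projection on $S$ has at most $(|S|+1)^{k-1}$ elements.

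Enumerate the lists as $J_1,J_2,\dots$. Let $U_0$ be uniform on $\{\pm1\}^S$. Let $U_i$ be uniform on the projection of $C_{J_i,n}(x)$ on $S$, or equal to $U_0$ if that set is empty or undefined. Set $\pi_{n,S}=\sum_{i\ge0}2^{-i-1}U_i$.

Given a realizable sequence, start from the empty list. Whenever some $\tau\in\mathbb N^k$ has $c_\tau=g_k(x_{\tau_1},\dots,x_{\tau_{k-1}},x_\tau)$, append it. By realizability and the property of $(g_k)$, this stops at some list $J_i$, of length $k-1$ say. Then $c_{\le n}\in C_{J_i,n}(x)$ whenever this set is defined, and so
$$\pi_{n,S}(c_S\mid x_{\le n})\ge2^{-i-1}(|S|+1)^{-(k-1)}\ge(|S|+2)^{-(i+k)}.$$
Take $a$ at least $i+k$ and at least every index in $J_i$. ∎

### A.2 Proof of Lemma 8

For $z\in\mathcal A^t$, let $\bar\nu_t(z)$ be a positive Borel version of $\mathbb E_P[\nu_{\mathbb X}(z)\mid X_{\le t}]$. For $z\in\mathcal A^{t-1}$ and $\sigma\in\mathcal A$, define
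$$q_t(\sigma\mid X_{\le t},z)=\frac{\bar\nu_t(z\sigma)}{\sum_{\sigma'}\bar\nu_t(z\sigma')}.$$
Both $\mu_{\mathbb X}(z\sigma)$ and $Q_{\mathbb X}(z\sigma)$ are functions of $X_{\le t}$. Conditioning on $X_{\le t}$ therefore gives
$$\mathbb E_P\sum_\sigma\frac{\mu_{\mathbb X}(z\sigma)\nu_{\mathbb X}(z\sigma)}{Q_{\mathbb X}(z\sigma)}
=\mathbb E_P\sum_\sigma\frac{\mu_{\mathbb X}(z\sigma)\sum_{\sigma'}\bar\nu_t(z\sigma')}{Q_{\mathbb X}(z)}
=\mathbb E_P\frac{\mu_{\mathbb X}(z)\nu_{\mathbb X}(z)}{Q_{\mathbb X}(z)}.$$
Summing over $z$ and inducting on $t$ proves (1). Finally $u=\sum_z\mu_{\mathbb X}(z)\ln(\nu_{\mathbb X}(z)/Q_{\mathbb X}(z))$, so Jensen's inequality and (1) give $\mathbb E_Pe^u\le1$. ∎

### A.3 Proof of Theorem 5

Define $\nu_x$ on $\{\pm1\}^{\mathbb N}$ as follows. Pick $n$ with probability $1/(n(n+1))$, draw the first $n$ signs from $\pi_{n,[n]}(\cdot\mid x_{\le n})$, and continue with fair signs. Let $Q$ be given by Lemma 8. The rule predicts a sign maximizing $q_t(\cdot\mid X_{\le t},Y_{<t})$.

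Each mistake contributes a factor of at most $1/2$ to $Q_{\mathbb X}(c_{\le T})$, so $2^{M_T}\le1/Q_{\mathbb X}(c_{\le T})$. Put
$$V_T=\frac{\pi_{T,[T]}(c_{\le T}\mid X_{\le T})}{T(T+1)\,Q_{\mathbb X}(c_{\le T})}.$$
Applying (1) to the causal kernel that outputs $f(x_t)$ gives $\mathbb E_PV_T\le1$. Since $V_T$ is a function of $X_{\le T}$, we have $\mathbb E[V_T/D_T]\le1$ under the true law. By Markov's inequality and Borel–Cantelli, almost surely $V_T\le T^2D_T$ for all large $T$. Lemma 7 now gives, for all large $T$,
$$2^{M_T}\le D_T\,T^3(T+1)(T+2)^a.\qquad∎$$

### A.4 Proof of Lemma 9

Let $\mathcal X_0$ be the set of points in an infinite Littlestone tree. By compactness, every infinite branch agrees with an element of the closure of $\mathcal H|_{\mathcal X_0}$. Distinct branches give distinct elements, so this closure is uncountable. By the Cantor–Bendixson theorem it contains a nonempty perfect set $K$. Part 1 holds for every element of the closure.

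A cell is relatively clopen in $K$, and hence perfect. Some coordinate therefore splits it into two cells. Iterating shows that every cell has Littlestone trees of all finite depths. By the theorem of Shelah and Hodges (see Alon et al., 2019), a class with Littlestone trees of all finite depths contains the threshold configuration of part 2 for every $N$. ∎

Below, the *limit* of a decreasing sequence of cells is the pointwise limit of their lexicographically first elements, for a fixed enumeration of $\mathcal X_0$. These elements are lexicographically nondecreasing, so the limit exists. It lies in all the cells and depends measurably on the sequence.

### A.5 Proof of Theorem 4

*Part 1.* Bousquet et al. (2021, Section 3) show that a class with no infinite Littlestone tree has a universally measurable deterministic rule making finitely many mistakes on every realizable sequence.

*Part 2.* The upper bound is Theorem 5 with $P$ the law of $\mathbb X$. For the lower bound, visit the nodes of the infinite binary tree in breadth-first order, giving the root the cell $K$. At a node $v$, shrink its cell so that its elements agree on all points chosen so far. Choose a point $x_v$ that splits the cell, and pass the two halves to the children. The process lists the points $x_v$ in this order.

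Let the target be the limit of the cells along a uniformly random branch. The depth-$k$ node of the branch is presented before round $2^{k+1}$. All earlier labels are determined by the first $k$ steps of the branch, while its own label is a fresh fair sign. The mistake indicators at these nodes are thus independent fair bits, and $\liminf_TM_T/\log_2T\ge1/2$ almost surely. By Fubini's theorem, some fixed branch has this property.

*Part 3.* Hanneke and Wang (2024) construct a fixed instance sequence on which no deterministic rule has $M_T=o(T)$ for all targets. Suppose a randomized rule had $M_T=o(T)$ almost surely for all targets. Its majority vote over the coins would make at most $2\,\mathbb EM_T=o(T)$ mistakes, a contradiction. ∎

### A.6 Two Exponential-Weights Bounds

These are variants of standard bounds (Cesa-Bianchi and Lugosi, 2006). We prove them in the form we need.

**Lemma 13.** *Let $Q$ be a positive causal kernel and $\lambda>0$. Let $\Delta_t$ be a real function of $(x_{\le t},z_{<t})$, and let $\gamma_t\in\{-1,0,1\}$ be revealed after round $t$. There are real numbers $s_t$, computed from $(x_{\le t},\gamma_{<t})$, such that for all $T\le n$ and all laws $\mu$ on $\mathcal A^n$,*
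$$\sum_{t\le T}\gamma_t(\mathbb E_\mu\Delta_t-s_t)\le\frac{\mathrm{KL}(\mu\|Q_x)}{\lambda}+\frac\lambda2\sum_{t\le n}\mathbb E_\mu\Delta_t^2.$$

*Proof.* Let $w_t=\exp\sum_{r\le t}[\lambda\gamma_r(\Delta_r-s_r)-\lambda^2\gamma_r^2\Delta_r^2/2]$. In round $t$, put
$$B_\pm=\mathbb E_{Q_x}\big[w_{t-1}e^{\pm\lambda\Delta_t-\lambda^2\Delta_t^2/2}\big],\qquad s_t=\frac1{2\lambda}\ln\frac{B_+}{B_-}.$$
The integrand depends on $z$ only through $z_{<t}$, and $Q$ is causal, so $s_t$ is available in round $t$. If $\gamma_t=\pm1$, then $\cosh v\le e^{v^2/2}$ gives
$$\mathbb E_{Q_x}w_t=\sqrt{B_+B_-}\le(B_++B_-)/2\le\mathbb E_{Q_x}w_{t-1}.$$
If $\gamma_t=0$, then $w_t=w_{t-1}$. Hence $\mathbb E_{Q_x}w_T\le1$, and Jensen's inequality gives $\mathbb E_\mu\ln w_T\le\mathrm{KL}(\mu\|Q_x)$. Rearranging proves the claim. ∎

**Lemma 14.** *Given forecasters $p^1,p^2,\dots$, there is a forecaster $p$ with $\sum_{t\le T}(p^k_t-p_t)y_t\le(k+1)\sqrt T$ for all $k$, all $T$ and all labels $y$.*

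*Proof.* Let $\eta_t=t^{-1/2}$ and $G^k_t=\sum_{r\le t}[(p^k_r-p_r)y_r-\eta_r/2]$. Let $p_t$ be the average of the $p^k_t$ with weights proportional to $2^{-k}e^{\eta_tG^k_{t-1}}$. Hoeffding's lemma gives
$$\sum_k2^{-k}e^{\eta_tG^k_t}\le\sum_k2^{-k}e^{\eta_tG^k_{t-1}}.$$
The right side equals $1$ for $t=1$. For $t>1$ it is at most $(\sum_k2^{-k}e^{\eta_{t-1}G^k_{t-1}})^{\eta_t/\eta_{t-1}}$, by Jensen's inequality. By induction the left side is at most $1$. Thus $G^k_T\le k\sqrt T\ln2$, and $\sum_{t\le T}\eta_t/2\le\sqrt T$ finishes the proof. ∎

### A.7 Proof of Lemma 10

**Construction.** Write $L=L_n$. Let $\rho_i=4^iL^2/n$ for $0\le i\le I$, where $I$ is the last index with $\rho_I<1$. Then $\rho_I\ge1/4$ and $I=O(\ln n)$.

Use the alphabet $\mathcal A=\{-1,0,1\}$, and define $\nu^i_x$ as follows. Put each $t\in[n]$ into a set $S$ independently with probability $\rho_i$. Draw $z_S$ from $\pi_{n,S}(\cdot\mid x_{\le n})$ and set $z_t=0$ on $[n]\setminus S$. After time $n$, continue with uniform letters. Let $Q^i$ be the kernel of Lemma 8 for $\nu^i$ and the law of $\mathbb X$. Let $e^i_t(z)$ be the sign $\sigma\in\{\pm1\}$ with the larger value of $q^i_t(\sigma\mid X_{\le t},z_{<t})$, with ties going to $+1$.

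Run $I+1$ copies of Lemma 13:

- Copy $0$ uses the kernel $Q^0$, the functions $\Delta^0_t=e^0_t$ and the rate $\lambda_n$.
- Copy $i\ge1$ uses the product kernel $Q^{i-1}\otimes Q^i$ on $\mathcal A^2$, the functions $\Delta^i_t(z,z')=e^i_t(z')-e^{i-1}_t(z)$ and the rate $\sqrt{\rho_i}$.

Let $s_t$ be the sum of their outputs, and let $p_t$ be $s_t$ clipped to $[-1,1]$. All copies receive $\gamma_t=0$ for $t\le n'$, and $\gamma_t=y_t\,\mathbb I[s_ty_t<1]$ afterwards. For $t>n'$,
$$(c_t-p_t)y_t\le\gamma_t(c_t-s_t). \tag{2}$$
Indeed, if $s_ty_t\ge1$ then $p_ty_t=1$ and the left side is nonpositive. Otherwise $p_ty_t\ge s_ty_t$.

**Code lengths.** Fix a target. Let $\mu^i$ be the causal kernel that outputs $c_t$ with probability $\rho_i$ and $0$ otherwise, independently in each round. On $\mathcal A^n$, put
$$\ell_i=\mathrm{KL}(\mu^i_{\mathbb X}\|Q^i_{\mathbb X}),\qquad u_{n,i}=\ell_i-\mathrm{KL}(\mu^i_{\mathbb X}\|\nu^i_{\mathbb X}),\qquad u_n=u_{n,0}.$$
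Lemma 8 gives $\mathbb Ee^{u_{n,i}}\le1$. The set $S$ of nonzero positions has the same law under $\mu^i$ and $\nu^i$. Let $a$ be the constant of Lemma 7 for the realized path. For $n\ge a$, Jensen's inequality gives
$$\ell_i=u_{n,i}+\mathbb E_S\ln\frac1{\pi_{n,S}(c_S\mid X_{\le n})}\le u_{n,i}+a\ln(4^iL^2+2). \tag{3}$$
The probability that $u_{n,i}>2L+i$ for some $i$ is at most $2(\ln n)^{-2}$, which is summable along a geometric progression. So almost surely, for all large $n$ in the progression,
$$u_n\le2L\qquad\text{and}\qquad\ell_i\le3L(i+1)\quad(0\le i\le I). \tag{4}$$

**Approximation errors.** Let $d_i=\mathbb E_{z\sim\mu^i_{\mathbb X}}\#\{t\le n:e^i_t(z)\ne c_t\}$. Abbreviate $\rho=\rho_i$ and $q=q^i_t(\cdot\mid X_{\le t},z_{<t})$. By the chain rule, $\ell_i$ is the sum over $t\le n$ of the $\mu^i_{\mathbb X}$-expectations of the nonnegative terms
$$(1-\rho)\ln\frac{1-\rho}{q(0)}+\rho\ln\frac{\rho}{q(c_t)}.$$
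If $e^i_t(z)\ne c_t$, then $q(c_t)\le(1-q(0))/2$. The term is then at least $\rho\ln2$ plus a binary relative entropy. Therefore
$$d_i\le\frac{\ell_i}{\rho_i\ln2}\le\frac{2\ell_i}{\rho_i}. \tag{5}$$

**Chaining.** Compare copy $0$ with $\mu^0_{\mathbb X}$, and copy $i\ge1$ with $\mu^{i-1}_{\mathbb X}\otimes\mu^i_{\mathbb X}$. The means of the $\Delta^i_t$ telescope to the mean of $e^I_t$, and $\sum_{t\le n}|c_t-\mathbb E e^I_t|=2d_I$. Also $\sum_{t\le n}\mathbb E(\Delta^i_t)^2\le4(d_{i-1}+d_i)$ for $i\ge1$. Thus (2) and Lemma 13 give
$$W_n\le\frac{\ell_0}{\lambda_n}+\frac{\lambda_nn}2+\sum_{i=1}^I\Big(\frac{\ell_{i-1}+\ell_i}{\sqrt{\rho_i}}+2\sqrt{\rho_i}\,(d_{i-1}+d_i)\Big)+2d_I.$$
By (5) and (4), the $i$-th summand is at most
$$17(\ell_{i-1}+\ell_i)/\sqrt{\rho_i}\le102(i+1)2^{-i}\sqrt n.$$
These bounds sum to at most $306\sqrt n$. Next, $2d_I\le16\ell_I=O(L\ln n)=o(\sqrt n)$. Finally, (3) gives $\ell_0/\lambda_n\le u_n/\lambda_n+o(\sqrt n)$, because $\ln(L^2+2)/\sqrt L\to0$. ∎

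### A.8 Proof of Theorem 11

For each $\kappa\in\{0,1\}$ and integers $b\ge16$ and $b\le r<b^2$, form a forecaster by applying Lemma 10 on the blocks
$$(0,r],\quad(r,rb],\quad(rb,rb^2],\quad\dots$$
Combine these countably many forecasters by Lemma 14. The result $p_t$ defines the rule.

Let $N_T=\sum_{t\le T}(p_t-\hat Y_t)Y_t$, so that
$$2R^\kappa_T=\sum_{t\le T}(c_t-p_t)Y_t+\kappa N_T.$$
Given $(\mathbb X,Y_{\le t},\hat Y_{<t})$, the $t$-th increment of $N$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp(\kappa\lambda N_T-\kappa\lambda^2T/2)$ is a supermartingale conditionally on $\mathbb X$. For $\lambda>0$ and any real function $v$ of $\mathbb X$, Ville's maximal inequality gives
$$\mathbb P\Big(\max_{T\le n}\kappa N_T>\frac v\lambda+\frac{\kappa\lambda n}2\ \Big|\ \mathbb X\Big)\le e^{-v}. \tag{6}$$

Fix $\kappa$, $b$ and $\varepsilon>0$. Let $\mathcal N=\{rb^j:b\le r<b^2,\ j\ge0\}$, a finite union of geometric progressions. Apply (6) with $\lambda=\lambda_n$ and $v=(1+\varepsilon)L_n-u_n$. Since $\mathbb Ee^{u_n}\le1$, the unconditional probability is at most $(\ln n)^{-1-\varepsilon}$, which is summable over $\mathcal N$. Adding the bound of Lemma 10 cancels $u_n$. So almost surely, for all large $n\in\mathcal N$,
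$$\begin{aligned}W_n+\max_{T\le n}\kappa N_T&\le\frac{(1+\varepsilon)L_n}{\lambda_n}+\frac{(1+\kappa)\lambda_nn}2+400\sqrt n\\&=(2+\varepsilon)\sqrt{\tfrac{1+\kappa}2}\,\varphi(n)+400\sqrt n.\end{aligned} \tag{7}$$
Lemma 10 also gives $W_n\le3\varphi(n)$ for all large $n\in\mathcal N$.

If $b^{k+1}\le T<b^{k+2}$, round $T$ up to a multiple of $b^k$. This gives $n=rb^j\in\mathcal N$ with $T\le n\le(1+1/b)T$. For the forecaster $(\kappa,b,r)$, round $T$ lies in the block ending at $n$. Its earlier blocks contribute at most
$$\sum_{i<j}W_{rb^i}\le\frac{3\varphi(n)}{\sqrt b-1}+O(1).$$
Only finitely many $r$ occur, so aggregation costs $O(\sqrt T)$. Combining this with (7), almost surely
$$\limsup_T\frac{2R^\kappa_T}{\varphi(T)}\le\sqrt{1+\tfrac1b}\,\Big((2+\varepsilon)\sqrt{\tfrac{1+\kappa}2}+\frac3{\sqrt b-1}\Big).$$
The rule does not depend on $b$ or $\varepsilon$. Let $b\to\infty$ and $\varepsilon\to0$ along sequences. ∎

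### A.9 Proof of Theorem 12

**Epochs.** Divide time into epochs $j=10,11,\dots$ of lengths $n_j=j!$, and let $T_j$ be the last round of epoch $j$. Put
$$\beta_j=\ln j-(\ln j)^{2/3},\qquad\theta_j=\sqrt{\frac{2\beta_j}{(1+\kappa)n_j}}.$$
Since $T_j\sim n_j$ and $\ln\ln T_j\sim\ln j$,
$$(1+\kappa)\theta_jn_j\sim\sqrt{2(1+\kappa)}\,\varphi(T_j). \tag{8}$$
Within an epoch we write $\theta=\theta_j$ and $n=n_j$.

Let $(\xi_t)$ be independent fair signs. In each epoch, recursively let $m_t\in(0,1)$ be the median of the density on $[0,1]$ proportional to
$$\omega\mapsto\prod_{r<t}\big(1+\theta\,\chi_r(\omega)\,\xi_r\big). \tag{9}$$
The product runs over the earlier rounds of that epoch, and $\chi_r(\omega)$ is $+1$ if $\omega>m_r$ and $-1$ otherwise. Only finitely many medians can occur in an epoch.

**The process.** We group epochs into stages, and define finite families of cells starting from $\mathcal K_0=\{K\}$. Stage $k$ consists of one *run* for each $C\in\mathcal K_{k-1}$. A run is a finite set of consecutive epochs with $\sum_j1/j\ge1$.

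Consider the finitely many medians $m$ that can occur in the run of $C$. By Lemma 9, there are points $x_{C,m}\in\mathcal X_0$ such that for every $\omega\in[0,1]$ the set
$$C[\omega]=\{h\in C:\ h(x_{C,m})=+1\iff\omega>m,\text{ for all these }m\}$$
is nonempty. Let $\mathcal K_k$ be the finite family of all these cells $C[\omega]$. During the run of $C$, set $X_t=x_{C,m_t}$. This defines $\mathbb X$ as a function of $(\xi_t)$, without reference to any rule.

**Labels and target.** Fix a rule. With probability $1-\kappa\theta$, let $Y_t=\xi_t$. Otherwise draw $Y_t$ with mean $-p_t$. These choices use fresh randomness, so $(Y_t)$ is a valid label process. The *history* before round $t$ is $(\xi_r,Y_r,\hat Y_r)_{r<t}$. It determines $X_t$ and $p_t$.

Independently of everything else, draw $\omega_1,\omega_2,\dots$ uniformly from $[0,1]$. Set $C_0=K$ and $C_k=C_{k-1}[\omega_k]$, and let the target be the limit of these cells. Call the run of $C_{k-1}$ in stage $k$ *active*. During this run, $c_t=\chi_t(\omega_k)$.

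Let $\tilde Y_t=\hat Y_t$ if $\kappa=1$, and $\tilde Y_t=p_t$ if $\kappa=0$. Fix $\varepsilon\in(0,1/2)$ and define
$$G_j=\sum_{t\text{ in epoch }j}(c_t-\tilde Y_t)Y_t,\qquad A_j=\{G_j\ge(1-2\varepsilon)(1+\kappa)\theta_jn_j\}.$$

**Step 1: a change of measure.** Let $\mathcal F_k$ be generated by $\omega_1,\dots,\omega_{k-1}$ and the history before stage $k$. In Steps 1 and 2, $\mathbb P$ denotes probability conditional on $\mathcal F_k$, and all estimates are uniform in this conditioning.

For an epoch $j$ of the active run, let $\mathbb P_j$ have the following density with respect to $\mathbb P$:
$$Z_j=\prod_{t\text{ in epoch }j}(1+\zeta_t),\qquad1+\zeta_t=(1+\theta c_t\xi_t)\big(1-\kappa\theta\xi_t(\hat Y_t-p_t)\big).$$
Let $\mathcal G_t$ be generated by $\omega_k$ and the history before round $t$. Under $\mathbb P$ and given $\mathcal G_t$, the signs $\xi_t$ and $\hat Y_t$ are independent with means $0$ and $p_t$. Hence
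$$|\zeta_t|\le4\theta,\qquad\mathbb E[\zeta_t\mid\mathcal G_t]=0,\qquad\mathbb E[\zeta_t^2\mid\mathcal G_t]=(1+\theta^2)\big(1+\kappa\theta^2(1-p_t^2)\big)-1.$$
So $\mathbb P_j$ is a probability measure. It agrees with $\mathbb P$ on events determined by $\omega_k$ and the history before epoch $j$.

By Taylor expansion,
$$\mathbb E_j[\ln(1+\zeta_t)\mid\mathcal G_t]=\mathbb E[(1+\zeta_t)\ln(1+\zeta_t)\mid\mathcal G_t]\le(1+\kappa)\theta^2/2+O(\theta^3).$$
Thus under $\mathbb P_j$, the variable $\ln Z_j$ is at most $\beta_j+o(1)$ plus a martingale of variance $O(\theta^2n)=O(\ln j)$. Chebyshev's inequality gives
$$\mathbb P_j(Z_j>j)=O\big((\ln j)^{-1/3}\big). \tag{10}$$

Next we compute the drift of $G_j$. Conditionally on $\mathcal G_t$,
$$\mathbb E_j\xi_t=\theta c_t,\qquad\mathbb E_j[\tilde Y_t\xi_t]=\theta c_tp_t-\kappa\theta(1-p_t^2),\qquad\mathbb E_j\tilde Y_t=p_t+O(\theta^2).$$
The definition of $Y_t$ then gives
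$$\begin{aligned}\mathbb E_j[(c_t-\tilde Y_t)Y_t\mid\mathcal G_t]&=\theta(1-c_tp_t)+\kappa\theta(1-p_t^2)-\kappa\theta p_t(c_t-p_t)+O(\theta^2)\\&=(1+\kappa)\theta(1-c_tp_t)+O(\theta^2).\end{aligned}$$
Let $\Gamma\in[0,2]$ be the average of $1-c_tp_t$ over the epoch. Then $G_j$ equals $(1+\kappa)\theta n\Gamma+O(\theta^2n)$ plus a $\mathbb P_j$-martingale of variance at most $4n$. Since $\theta\to0$ and $\theta\sqrt n\to\infty$,
$$\mathbb P_j\big(G_j\ge(1+\kappa)\theta n(\Gamma-\varepsilon)\big)=1-o(1). \tag{11}$$

Under $\mathbb P$, the variable $\omega_k$ is uniform and independent of the history. Only the factors $1+\theta c_r\xi_r$ of $Z_j$ depend on it. By Bayes' formula, its $\mathbb P_j$-density given the history before round $t$ is proportional to (9). Since $m_t$ is the median of that density, $c_t$ is a fair sign given the history. Therefore $\mathbb E_j[c_tp_t]=0$ and $\mathbb E_j\Gamma=1$. As $\Gamma\le2$, it follows that $\mathbb P_j(\Gamma>1-\varepsilon)\ge\varepsilon/2$. With (10) and (11), we obtain for all large $j$
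$$\mathbb P_j\big(A_j\cap\{Z_j\le j\}\big)\ge\varepsilon/4. \tag{12}$$

**Step 2: infinitely many $A_j$ occur.** We claim that for large $k$, the union of the $A_j$ over the active run has $\mathbb P$-probability at least $\varepsilon/8$. Suppose not. Let $B_j$ be the union of the $A_i$ over the epochs $i<j$ of that run. This event is determined by $\omega_k$ and the history before epoch $j$, so $\mathbb P_j(B_j)=\mathbb P(B_j)<\varepsilon/8$. By (12),
$$\mathbb P(A_j\setminus B_j)\ge\frac1j\,\mathbb P_j\big((A_j\setminus B_j)\cap\{Z_j\le j\}\big)\ge\frac{\varepsilon}{8j}.$$
These events are disjoint, and $\sum_j1/j\ge1$ over the run. This is a contradiction, and the claim follows.

The union for stage $k$ belongs to $\mathcal F_{k+1}$. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $A_j$ occur.

**Step 3: earlier epochs are negligible.** Return to the unconditional law. Given all the $\omega_k$ and the history, $(c_t-\tilde Y_t)Y_t$ has mean $-\kappa\theta p_t(c_t-p_t)$, which is at most $2\theta$ in absolute value. The total drift before epoch $j$ is therefore at most $2\sum_{i<j}\theta_in_i=o(\sqrt{n_j})$ in absolute value.

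The remaining martingale has increments bounded by $4$, and $T_{j-1}\le2n_j/j$. By Azuma's inequality, its absolute value at time $T_{j-1}$ exceeds $\sqrt{n_j}$ with probability at most $2e^{-j/64}$. Hence almost surely
$$2R^\kappa_{T_j}=G_j+O(\sqrt{n_j}).$$

By Step 2 and (8), almost surely $\limsup_TR^\kappa_T/\varphi(T)\ge(1-2\varepsilon)\sqrt{(1+\kappa)/2}$. The construction does not depend on $\varepsilon$, so we may let $\varepsilon\to0$ along a sequence. Finally, $(\omega_k)$ is independent of the instances, labels and predictions. By Fubini's theorem the bound holds almost surely for some fixed value of $(\omega_k)$. By Lemma 9, this value gives a non-random target. ∎

### A.10 Proof of Theorem 6

The middle row is Theorems 11 and 12. For the last row, take realizable labels. Then $R^1_T=M_T$, and $R^0_T=M_T+o(T)$ almost surely by the martingale strong law. Theorem 4(3) therefore excludes a sublinear guarantee for either regret.

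**First row, upper bounds.** We use the experts of Ben-David et al. (2009). For each finite $J\subset\mathbb N$, an expert runs the rule of Theorem 4(1), reverses its prediction in the rounds of $J$, and feeds its own outputs back as labels. On a realizable sequence, the expert whose $J$ is the rule's finite set of mistakes outputs $c_t$ in every round. Aggregating these countably many experts by Lemma 14 gives $R^0_T=O(\sqrt T)$, with a rule that does not depend on the process.

Apply (6) with $\kappa=1$, $\lambda=\sqrt{2L_n/n}$ and $v=(1+\varepsilon)L_n$, along the grids $\mathcal N$ of Appendix A.8. Borel–Cantelli, followed by $b\to\infty$ and $\varepsilon\to0$, gives $\limsup_TN_T/\varphi(T)\le\sqrt2$ almost surely. Since $R^1_T=R^0_T+N_T/2$, this rule attains the constant $1/\sqrt2$.

**First row, lower bounds.** Choose $x$ and $f_+,f_-\in\mathcal H$ with $f_\pm(x)=\pm1$. Let $X_t=x$ for all $t$, and let the labels be independent fair signs. For any rule,
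$$R^1_T(f_+)+R^1_T(f_-)=-\sum_{t\le T}\hat Y_tY_t$$
is a simple random walk. By the law of the iterated logarithm, its ratio to $\varphi(T)$ has limit superior $\sqrt2$. So for one of the two targets, $\limsup_TR^1_T/\varphi(T)\ge1/\sqrt2$ with probability at least $1/2$.

For the mean regret,
$$\max_\pm R^0_T(f_\pm)=\frac12\Big(\Big|\sum_{t\le T}Y_t\Big|-\sum_{t\le T}p_tY_t\Big).$$
This variable has second moment at most $T$, and mean at least $\sqrt{T/8}$ by Khintchine's inequality. By Cauchy–Schwarz, it is at least $\sqrt{T/32}$ with probability at least $1/32$. By the reverse Fatou lemma, this happens for infinitely many $T$ with probability at least $1/32$. Hence no rule has $R^0_T\le o(\sqrt T)$ almost surely for both targets. ∎
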